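\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{DC decompositions with the fewest cuts:\\ Hessian inertia and the exact worst-case exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

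\begin{abstract}
We determine how many cutting planes the best Difference of Convex (DC) decomposition of a smooth objective can require. Suppose that the Hessian of $f$ has at most $k\ge1$ positive eigenvalues near a convex body in $\R^n$. For each tolerance $\epsilon$, minimize over all decompositions $f=g-h$ the number of gradient cuts that approximate $g$ within $\epsilon$. This number has order at most $\epsilon^{-k/2}$ for quadratic objectives, while the bound given by the effective curvature dimension can be $\epsilon^{-n/2}$ even when $k=1$. We prove that the worst-case exponent over $C^\infty$ objectives is exactly $\frac12\lfloor(n+k)/2\rfloor$. An explicit rational function attains it. Lipschitz third derivatives suffice for the bound $O(\epsilon^{-(n+k)/4})$, which is sharp up to a constant factor when $n+k$ is even. For $C^2$ objectives, no exponent below $n/2$ is valid, even when $k=1$.
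\end{abstract}

\section{Introduction}

Cutting-plane methods for global Difference of Convex (DC) optimization write the objective as $f=g-h$ and replace $g$ by a maximum of tangent planes. The number of planes depends on the decomposition. Pirani \cite{Pirani2026} bounds it by $O(\epsilon^{-d/2})$, where $d$ is the dimension of the span of the Hessian ranges of $g$. The least possible dimension $d^\star(f;X)$ is the minimum rank of a constant positive semidefinite majorant of $\nabla^2f$ on $X$. At each tolerance, the packing bounds of that paper are minimized over all decompositions by quadratic first components \cite[Theorems 3.1, 6.1 and 6.2]{Pirani2026}.

We ask what happens when the number of cuts itself is minimized. Let $X\subset\R^n$ be compact, convex and full dimensional. A decomposition is a pair $(g,h)$ of $C^2$ functions near $X$ that are convex on $X$ and satisfy $f=g-h$. Let $N_\epsilon(g;X)$ be the least number of gradient cuts, based in $X$, whose maximum is within $\epsilon$ of $g$ on $X$. Define
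\begin{equation}\label{eq:Nstar}
 N^\star_\epsilon(f;X):=\min_{(g,h)}N_\epsilon(g;X).
\end{equation}
Write $n_+(Q)$ for the number of positive eigenvalues of $Q$. For quadratic objectives, $d^\star=n_+(\nabla^2f)$ \cite[Theorem 9.2]{Pirani2026}. In general the positive eigenspace rotates \cite[Example 5.4]{Pirani2026}, and $d^\star=n$ is possible although $n_+(\nabla^2f)\le1$ everywhere. Under the pointwise condition $n_+(\nabla^2f)\le k$, the worst-case exponent of \eqref{eq:Nstar} could therefore lie anywhere between $k/2$ and $n/2$.

Our main result places it halfway, up to rounding. For $1\le k\le n$,
\begin{equation}\label{eq:headline}
 \max_f\ \limsup_{\epsilon\downarrow0}
 \frac{\log N^\star_\epsilon(f;X)}{\log(1/\epsilon)}
 =\frac12\left\lfloor\frac{n+k}{2}\right\rfloor,
\end{equation}
where $f$ ranges over the functions that are $C^\infty$ and satisfy $n_+(\nabla^2f)\le k$ on a neighborhood of $X$. The upper bound is Theorem~\ref{thm:smooth} and the lower bound is Theorem~\ref{thm:lower}. No nondegeneracy or constant-rank assumption is made.

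The basic estimate is $N^\star_\epsilon=O(\epsilon^{-(n+k)/4})$ for $C^{3,1}$ objectives (Theorem~\ref{thm:C31}). The sum of the positive eigenvalues of $\nabla^2f$ becomes convex after adding a quadratic. Cutting planes for this auxiliary function divide $X$ into cells on which the positive curvature of $f$ is almost confined to a fixed subspace of dimension at most $k$. When $n+k$ is odd, an induction on scales lowers the exponent by a further $1/4$ for $C^\infty$ objectives.

The lower bound is attained by a rational function whose Hessian has constant inertia. For $k=1$ it is
\[
 \frac{(s+\langle y,z\rangle)^2}{1+\|z\|^2}-\|y\|^2,
 \qquad s\in\R,\quad y,z\in\R^{\lfloor(n-1)/2\rfloor}.
\]
Thus one positive eigenvalue can force an exponent of about $n/4$ on every decomposition. We also show that the order of smoothness in Theorem~\ref{thm:C31} cannot be lowered uniformly in the dimension.

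As in \cite[Section 6]{Pirani2026}, the decomposition may depend on $\epsilon$. The lower bounds hold in particular for fixed decompositions, but we do not prove that one decomposition attains the upper bounds at all tolerances. For odd $n+k$, the upper bound contains an arbitrarily small loss in the exponent. We count cuts and global subproblems, and make no claim about arithmetic cost.

The general bound $O(\epsilon^{-n/2})$ for convex functions goes back to \cite{Dudley1974,BI1975}, and we use that covering argument in Section~\ref{sec:potential}. Vavasis \cite{Vavasis1992} obtained the exponent $k/2$ for indefinite quadratic programs by subdividing only the nonconvex directions. Quadratic convexification on subdomains is standard in branch-and-bound \cite{Adjiman1998}. Patching local DC decompositions goes back to Hartman \cite{Hartman1959}, and our patching uses the familiar refinement of regular subdivisions \cite{DRS2010}. Sections~\ref{sec:limits} and~\ref{sec:smooth} borrow a strategy from decoupling theory: pass to Taylor polynomials, separate a degeneracy locus, and iterate over scales \cite{PS2007,LiYang2024}. No decoupling theorem is used. Our contribution is the exponent \eqref{eq:headline}, together with the auxiliary convex function and the extremal example behind it.

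\section{Regular covers and DC decompositions}

Throughout, $1\le k\le n$ and $m:=\lfloor(n+k)/2\rfloor$, so that
\begin{equation}\label{eq:parity}
 n+k\le2m+1.
\end{equation}
The closed unit ball is $\B$, and $P_V$ is the orthogonal projection onto $V$. For $G\succeq0$, put $\|u\|_G=(u^\top Gu)^{1/2}$ and $E(a,G)=\{x:\|x-a\|_G\le1\}$. Positive constants $c,C$ may change from line to line and never depend on the tolerance.

A finite family $(U_i)$ covering a bounded set $K$ is a \emph{regular cover} of $K$ if there are affine functions $\ell_i$ and a margin $\gamma>0$ such that
\begin{equation}\label{eq:regular}
 x\in K,\quad \ell_i(x)\ge\max_j\ell_j(x)-\gamma
 \quad\Longrightarrow\quad x\in U_i.
\end{equation}
A cover remains regular if its members are enlarged or intersected with $K$. Members that miss $K$ are always discarded.

\begin{lemma}[Refinement]\label{lem:refine}
Let $(U_i)_i$ be a regular cover of $K$, and let $(U_{ij})_j$ be a regular cover of $K\cap U_i$ for each $i$. Then $(U_i\cap U_{ij})_{i,j}$ is a regular cover of $K$.
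\end{lemma}

\begin{proof}
Let $\ell_i,\gamma$ belong to the first cover. Let $\ell_{ij}$ belong to the others, with a common margin $\gamma'$. Choose $R$ with $|\ell_{ij}|\le R$ on $K$, and $\Lambda$ with $\Lambda\gamma\ge2R+\gamma'$. Suppose that $\Lambda\ell_i+\ell_{ij}$ is within $\gamma'$ of the largest such function at $x\in K$. Then $\ell_i(x)\ge\max_{i'}\ell_{i'}(x)-\gamma$, so $x\in U_i$. Comparison with the pairs $(i,j')$ now gives $x\in U_{ij}$.
\end{proof}

\begin{lemma}[Voronoi covers]\label{lem:voronoi}
Let $G\succeq0$ and let $K$ be bounded. Choose a maximal set of points $a_i\in K$ with pairwise $G$-distances greater than $1/2$. Then $(E(a_i,G))_i$ is a regular cover of $K$. For $G_0\succ0$ and $R\ge1$, any set $\{x:\|x-a\|_{G_0}\le R\}$ contains at most
\[
 C_nR^n\det(I+G_0^{-1}G)^{1/2}
\]
of the centers.
\end{lemma}

\begin{proof}
Use coordinates in which $G_0=I$ and $G=\diag(\gamma_1,\ldots,\gamma_n)$. A ball of radius $R$ is covered by at most $\prod_j(1+C_nR\sqrt{\gamma_j})$ boxes of $G$-diameter at most $1/2$. Each box contains at most one center. This proves the count and finiteness. By maximality, \eqref{eq:regular} holds with $\ell_i(x)=\|x\|_G^2-\|x-a_i\|_G^2$ and $\gamma=3/4$.
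\end{proof}

We call this the \emph{$G$-Voronoi cover}. Let $\nu(f,K,\epsilon)$ be the least size of a regular cover $(U_i)$ of $K$ for which there are matrices $B_i\succeq0$ with
\begin{equation}\label{eq:local}
 \nabla^2f(x)\preceq B_i,\qquad \|x-x'\|_{B_i}^2\le\epsilon
 \qquad(x,x'\in K\cap U_i).
\end{equation}
This number is monotone in $K$. By Lemma~\ref{lem:refine}, every regular cover of $K$ satisfies
\begin{equation}\label{eq:subadd}
 \nu(f,K,\epsilon)\le\sum_i\nu(f,K\cap U_i,\epsilon).
\end{equation}
If $K$ lies in a ball of radius $r$, $B\succeq0$ and $\nabla^2f\preceq B$ on $K$, the $(4B/\epsilon)$-Voronoi cover gives
\begin{equation}\label{eq:constant}
 \nu(f,K,\epsilon)\le C_n\det(I+r^2B/\epsilon)^{1/2}.
\end{equation}
Finally, for $\lambda>0$ and an invertible affine map $T$,
\begin{equation}\label{eq:scaling}
 \nu(f,TK,\epsilon)=\nu(\lambda^{-1}f\circ T,K,\epsilon/\lambda).
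\end{equation}

\begin{proposition}[Patching local majorants]\label{prop:patch}
If $f$ is $C^2$ near $X$, then $N^\star_\epsilon(f;X)\le\nu(f,X,\epsilon)$. The first component can be chosen convex and real analytic on $\R^n$.
\end{proposition}

\begin{proof}
Take a cover of size $N=\nu(f,X,\epsilon)$ satisfying \eqref{eq:regular} and \eqref{eq:local}. Choose $a_i\in X\cap U_i$ and set
\[
 g_i(x)=\Lambda\ell_i(x)+\tfrac12\|x-a_i\|_{B_i}^2,\qquad
 p=\Lambda\max_i\ell_i,\qquad \bar g=\max_ig_i.
\]
Fix $\Lambda$ with $\Lambda\gamma\ge1+\frac12\|x-a_i\|_{B_i}^2$ for all $i$ and $x\in X$. Then
\begin{equation}\label{eq:inactive}
 g_i\le p-1\ \text{ on }X\setminus U_i,\qquad
 p\le\bar g\le p+\epsilon/2\ \text{ on }X.
\end{equation}
For $\tau>0$, define
\[
 g(x)=\tau\log\sum_ie^{g_i(x)/\tau}+\frac\kappa2\|x\|^2,\qquad
 \kappa=Ne^{-1/\tau}\max_X\|\nabla^2f\|_{\mathrm{op}}.
\]
With weights $w_i=e^{g_i/\tau}/\sum_je^{g_j/\tau}$, the Hessian of $g$ is $\sum_iw_iB_i+\kappa I$ plus a covariance matrix. Hence $g$ is convex on $\R^n$. At $x\in X$, each index satisfies $B_i\succeq\nabla^2f(x)$ or, by \eqref{eq:inactive}, $w_i(x)\le e^{-1/\tau}$. The choice of $\kappa$ therefore makes $h=g-f$ convex on $X$.

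For small $\tau$, we have $p\le g\le p+\epsilon$ on $X$. Let $b_i$ minimize $g-\Lambda\ell_i$ on $X$. First-order optimality gives, for $x\in X$,
\[
 g(b_i)+\langle\nabla g(b_i),x-b_i\rangle
 \ge g(b_i)+\Lambda\ell_i(x)-\Lambda\ell_i(b_i)\ge\Lambda\ell_i(x).
\]
The maximum of these $N$ gradient cuts is thus at least $p\ge g-\epsilon$.
\end{proof}

\section{A convex potential for positive curvature}\label{sec:potential}

Write $A=A_+-A_-$ for the decomposition of a symmetric matrix into its positive and negative parts. The class $C^{3,1}$ consists of functions with Lipschitz third derivatives.

\begin{theorem}[Inertia bound]\label{thm:C31}
Let $f$ be $C^{3,1}$ near $X$, and suppose that $n_+(\nabla^2f)\le k$ on $X$. Then
\[
 N^\star_\epsilon(f;X)\le\nu(f,X,\epsilon)\le C\epsilon^{-(n+k)/4}
 \qquad(0<\epsilon\le1).
\]
\end{theorem}

\begin{proof}
Put $A=\nabla^2f$, $L=\max_X\|A\|_{\mathrm{op}}$ and $\delta=\epsilon^{1/4}$. For an orthogonal projection $\Pi$, let
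\[
 \phi_\Pi(x)=\tr(\Pi A(x))+M\|x\|^2,\qquad
 \Phi(x)=\tr A_+(x)+M\|x\|^2.
\]
Since $A$ has a Lipschitz derivative, we can fix $M$ so that $\phi_\Pi-\|\cdot\|^2$ is convex on $X$ for every $\Pi$. For $x\in X$, let $\Pi_x$ project onto the positive eigenspace of $A(x)$. Then $\rank\Pi_x\le k$ and $\phi_{\Pi_x}(x)=\Phi(x)$. Let $\ell_x$ be the tangent plane of $\phi_{\Pi_x}$ at $x$, and let $p_x$ be its slope. The slopes are bounded. For $x,y\in X$,
\begin{equation}\label{eq:potential}
\begin{aligned}
 \Phi(y)-\ell_x(y)
 &\ge\Phi(y)-\phi_{\Pi_x}(y)+\|y-x\|^2\\
 &=\tr\bigl((I-\Pi_x)A_+(y)\bigr)+\tr\bigl(\Pi_xA_-(y)\bigr)+\|y-x\|^2.
\end{aligned}
\end{equation}
All three terms are nonnegative. In particular $\Phi(x)-\ell_y(x)\ge0$, and adding this quantity gives
\[
 \Phi(y)-\ell_x(y)\le\langle p_y-p_x,y-x\rangle
 \le\tfrac14\|(y+p_y)-(x+p_x)\|^2.
\]
Choose $O(\delta^{-n})$ points $x_i\in X$ such that the points $x_i+p_{x_i}$ form a $\delta$-net of the bounded set $\{x+p_x:x\in X\}$. Then $\max_i\ell_{x_i}\ge\Phi-\delta^2/4$ on $X$. Consequently, the sets
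\[
 U_i=\{y\in X:\Phi(y)-\ell_{x_i}(y)\le\delta^2\}
\]
form a regular cover of $X$ with margin $3\delta^2/4$.

Let $y\in U_i$ and $\Pi=\Pi_{x_i}$. By \eqref{eq:potential}, $\|y-x_i\|\le\delta$, and the positive semidefinite matrix $(I-\Pi)A_+(y)(I-\Pi)$ has trace at most $\delta^2$. Therefore
\[
 A(y)\preceq A_+(y)\preceq2\Pi A_+(y)\Pi+2(I-\Pi)A_+(y)(I-\Pi)
 \preceq2L\Pi+2\delta^2I.
\]
Estimate \eqref{eq:constant} gives $\nu(f,U_i,\delta^4)\le C\delta^{-k}$. Summing with \eqref{eq:subadd} yields $\nu(f,X,\epsilon)\le C\delta^{-n-k}$, and Proposition~\ref{prop:patch} completes the proof.
\end{proof}

\begin{example}[Full curvature dimension with one positive eigenvalue]\label{ex:shell}
Choose $\chi\in C_c^\infty((1/2,1))$ with $|\chi'|\le1/2$ and $\max\chi''\ge2$. Let $f(x)=\chi(\|x\|)-\frac12\|x\|^2$ and $X=\B$. At radius $t>0$, the tangential Hessian eigenvalues equal $\chi'(t)/t-1\le0$, so $k=1$ is allowed. Every unit vector is a radial direction with curvature at least one at some point. Every constant majorant therefore satisfies $B\succeq I$, and $d^\star(f;X)=n$. By \cite[Theorem 8.2]{Pirani2026}, quadratic first components need $\Omega(\epsilon^{-n/2})$ cuts. Theorem~\ref{thm:C31} gives $O(\epsilon^{-(n+1)/4})$.
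\end{example}

\section{Limits of polynomial objectives}\label{sec:limits}

This section and the next are needed only when $n+k$ is odd. Fix $D\ge4$. Let $\Fcal(\epsilon)$ be the set of polynomials $f$ of degree at most $D$ such that, for $x\in2\B$ and $u\in\R^n$,
\begin{equation}\label{eq:class}
 \nabla^2f(x)\preceq I,\qquad
 |\nabla^4f(x)[u,u,u,u]|\le\|u\|^4,\qquad
 n_+(\nabla^2f(x)-\epsilon I)\le k.
\end{equation}
Rescaling a cell can create very large negative curvature, so we impose no lower bound on the Hessian. The next lemma replaces compactness. Let $\Omega$ be the interior of $2\B$.

\begin{lemma}[Limiting Hessian]\label{lem:limit}
Let $f_j\in\Fcal(\epsilon_j)$ with $\epsilon_j\to0$. After rotating each $f_j$ and passing to a subsequence, $\nabla^4f_j$ converges coefficientwise to a tensor field $\Theta$. Moreover, there are a subspace $Z$ and a symmetric matrix function $\Sigma$, rational and smooth on $\Omega$, such that:
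\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item $\range\Sigma(x)\subset Z$ and $n_+(\Sigma(x))\le k$ on $\Omega$;
\item for each $\kappa>0$, one has $\nabla^2f_j\preceq\Sigma+\kappa P_Z$ on $\frac32\B$ for all large $j$;
\item $\partial_w\Sigma[w',w'']$ is symmetric in $w,w',w''\in Z$, and $\partial_e\partial_w\Sigma[w',w'']=\Theta[e,w,w',w'']$ for these vectors and every $e\in\R^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rotate so that $2I-\nabla^2f_j(0)=\diag(\mu_1,\ldots,\mu_n)$, where the numbers $\mu_a\ge1$ depend on $j$. Along a subsequence, each $\mu_a$ converges or tends to infinity. Let $Z$ be spanned by the coordinate vectors of the first kind, and let $Y=Z^\perp$.

Write $\nabla^2f_j(x)=\nabla^2f_j(0)+L_j(x)+R_j(x)$, where $L_j$ is linear and $R_j$ contains the terms of higher degree. The second condition in \eqref{eq:class} bounds the coefficients of $\nabla^4f_j$, and hence those of $R_j$. The first condition, at $x$ and $-x$, gives $\pm L_j(x)\preceq C\diag(\mu_1,\ldots,\mu_n)$ for $x\in\B$. Since third derivatives are symmetric,
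\begin{equation}\label{eq:third}
 |\partial_a\partial_b\partial_cf_j(0)|
 \le C\min\{\sqrt{\mu_a\mu_b},\sqrt{\mu_a\mu_c},\sqrt{\mu_b\mu_c}\}.
\end{equation}
Let $T_j$ be diagonal, with entries $\mu_a^{-1/2}$ on $Y$ and $1$ on $Z$. Then $T_j\nabla^2f_jT_j$ has bounded coefficients. Along a further subsequence, $\nabla^4f_j$ converges and, relative to $Y\oplus Z$,
\begin{equation}\label{eq:blocks}
 T_j\nabla^2f_j(x)T_j\longrightarrow
 \begin{pmatrix}-M(x)&J(x)\\J(x)^\top&Q(x)\end{pmatrix}.
\end{equation}
The term $R_j$ contributes nothing to $M$ or $J$, so these blocks are affine. By \eqref{eq:third}, their derivatives in the directions of $Z$ vanish. Also $M(0)=I$, and $T_j\nabla^2f_jT_j\preceq T_j^2$ implies $M\succeq0$ on $2\B$. Hence $M(x)\succeq(1-\|x\|/2)I\succ0$ on $\Omega$.

Define $\Sigma=Q+J^\top M^{-1}J$ on $Z$, extended by zero on $Y$. The limit in \eqref{eq:blocks} is congruent to $(-M)\oplus\Sigma|_Z$. It is also the limit of $T_j(\nabla^2f_j-\epsilon_jI)T_j$, so it has at most $k$ positive eigenvalues. This proves (a). Uniformly on $\frac32\B$,
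\[
 T_j(\Sigma+\kappa P_Z-\nabla^2f_j)T_j\longrightarrow
 \begin{pmatrix}M&-J\\-J^\top&J^\top M^{-1}J+\kappa I\end{pmatrix}\succ0,
\]
which proves (b). For $w,w',w''\in Z$, we have
\[
 \partial_w\Sigma[w',w'']=\partial_wQ[w',w'']=\lim_j\nabla^3f_j[w,w',w''],
\]
with coefficientwise convergence. This gives (c).
\end{proof}

Set $W(x)=Z\cap\ker\Sigma(x)$ and $P(x)=P_{W(x)}$. The first assertion below adapts the classical fact that the kernel foliation of a constant-rank Hessian has affine leaves \cite{HN1959}.

\begin{lemma}\label{lem:leaves}
Suppose that $\Sigma$ has constant rank on an open ball $O\subset\Omega$. If $x\in O$ and $w\in W(x)$, then $P(x+w)=P(x)$ whenever $x+w\in O$. Moreover, $\Theta(x)[e,w,w,w]=0$ for every $e\in\R^n$.
\end{lemma}

\begin{proof}
The projection $P$ is smooth on $O$. Differentiating $\Sigma P=0$ gives
\begin{equation}\label{eq:kernel-derivative}
 (\partial_e\Sigma)P+\Sigma\,\partial_eP=0,\qquad P(\partial_e\Sigma)P=0
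 \qquad(e\in\R^n).
\end{equation}
The second identity and the symmetry in Lemma~\ref{lem:limit}(c) imply $(\partial_w\Sigma)P=0$ at $x$. The first then gives $\Sigma\,\partial_wP=0$. Since the range of $\partial_wP$ lies in $Z$, it lies in $W(x)$. Thus $\partial_wP=P\,\partial_wP=(\partial_wP)P$, and differentiating $P^2=P$ yields $\partial_wP=0$.

It follows that $P$ is constant along the solution of $\dot\xi=P(\xi)w$ with $\xi(0)=x$. This solution is therefore $x+tw$ for as long as it stays in $O$. Finally, differentiate $\partial_e\Sigma(x+tw)[w,w]=0$ at $t=0$ and use Lemma~\ref{lem:limit}(c).
\end{proof}

\section{The exponent for smooth objectives}\label{sec:smooth}

Fix $\alpha>m/2$ and a limit $(Z,\Sigma,\Theta)$ from Lemma~\ref{lem:limit}. We use two kinds of cells. A compact set $U\subset\B$ is \emph{terminal} if there are $\kappa>0$ and $B\succeq0$, with $\rank B\le m$, such that $\Sigma+\kappa P_Z\preceq B$ on $U$. An ellipsoid $E(a,G)$, with $a\in\B$ and $G\succeq16I$, has \emph{level} $\lambda>0$ if
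\begin{equation}\label{eq:level}
 \Sigma(x)\preceq\tfrac\lambda2G,\qquad
 |\Theta(x)[u,u,u,u]|\le\tfrac\lambda2\|u\|_G^4
 \qquad(\|x-a\|_G\le2,\ u\in\R^n).
\end{equation}
Terminal sets will be handled by \eqref{eq:constant}. Ellipsoids will be rescaled to the class \eqref{eq:class}.

Call $K\subset\B$ \emph{negligible} if it has regular covers by terminal sets and ellipsoids of levels $\lambda_i$ for which the \emph{weight} $\sum_i\lambda_i^\alpha$ is arbitrarily small. Subsets of negligible sets are negligible. A compact set is negligible if each of its points has a negligible neighborhood relative to $\B$. To see this, take a Voronoi cover by sufficiently small balls and apply Lemma~\ref{lem:refine}.

\begin{lemma}[Points of locally constant rank]\label{lem:regular}
If $\Sigma$ has constant rank near $x_0\in\B$, then $x_0$ has a negligible neighborhood in $\B$.
\end{lemma}

\begin{proof}
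Let $q=\dim W(x_0)$. Suppose first that $k+q\le m$. The nonnegative eigenspace $V$ of $\Sigma(x_0)|_Z$ has dimension at most $m$. For large $\Lambda$, the matrix $\Lambda P_V-\Sigma(x_0)$ is positive definite on $Z$. By continuity, $x_0$ has a terminal neighborhood.

Otherwise $q\ge m-k+1$, and \eqref{eq:parity} gives $n-q\le m$. Choose an open ball $O$ about $x_0$ on which the rank is constant, $\Sigma$ is bounded and $P$ is Lipschitz. Let $K$ be the intersection of $\B$ with a smaller concentric closed ball. Take $\rho\le1/4$ so small that $K+2\rho\B\subset O$. For $a\in K$ and $0<\tau\le\rho$, put
\[
 G_{a,\tau}=\tau^{-2}(I-P(a))+\rho^{-2}P(a),\qquad
 E_{a,\tau}=E(a,G_{a,\tau}).
\]
The constants below are independent of $a$, $\rho$ and $\tau$.

Suppose $\|x-a\|_{G_{a,\tau}}\le2$. Write $x=a+w+v$, where $w\in W(a)$, $\|w\|\le2\rho$ and $\|v\|\le2\tau$. Lemma~\ref{lem:leaves} gives $P(a+w)=P(a)$, so
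\begin{equation}\label{eq:tube}
 \|P(x)-P(a)\|_{\mathrm{op}}\le C\tau.
\end{equation}
Hence $\|(I-P(x))u\|\le C\tau\|u\|_{G_{a,\tau}}$ for all $u$. Split $u$ along $W(x)$ and its orthogonal complement. The identity $\Sigma P=0$ and Lemma~\ref{lem:leaves} give
\[
 u^\top\Sigma(x)u\le C\|(I-P(x))u\|^2,\qquad
 |\Theta(x)[u,u,u,u]|\le C\|(I-P(x))u\|^2\|u\|^2.
\]
Thus $E_{a,\tau}$ has level $C\tau^2$.

For $a'\in K\cap E_{a,\tau}$, estimate \eqref{eq:tube} also gives
\[
 (\rho\tau)^{-1}\|(I-P(a'))u\|
 \le(\rho\tau)^{-1}\|(I-P(a))u\|+C\rho^{-1}\|u\|.
\]
Since $\rho^{-2}I\preceq G_{a,\rho\tau}$, it follows that $G_{a',\rho\tau}\preceq C_1G_{a,\rho\tau}$. The $C_1G_{a,\rho\tau}$-Voronoi cover of $K\cap E_{a,\tau}$ has at most $C_2\rho^{-(n-q)}\le C_2\rho^{-m}$ members. The member with center $a'$ is contained in $E_{a',\rho\tau}$, and we enlarge it to that ellipsoid.

Start with a Voronoi cover of $K$ by $O(\rho^{-n})$ balls $E_{a,\rho}$, and repeat this refinement $i$ times. The resulting regular cover has weight at most
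\[
 C\rho^{2\alpha-n}\bigl(C_2\rho^{2\alpha-m}\bigr)^i.
\]
Since $2\alpha>m$, we can fix $\rho$ with $C_2\rho^{2\alpha-m}\le1/2$. Letting $i\to\infty$ proves the claim.
\end{proof}

\begin{lemma}[Points where the rank drops]\label{lem:negligible}
Every point of $\B$ has a negligible neighborhood in $\B$. Consequently, $\B$ is negligible.
\end{lemma}

\begin{proof}
We use downward induction on $r=\rank\Sigma(x_0)$. If $r$ is the maximal rank on $\Omega$, Lemma~\ref{lem:regular} applies. Otherwise, choose a compact neighborhood $K$ of $x_0$ in $\B$ on which $\Sigma$ has at least $r$ eigenvalues of modulus at least some $c>0$. The set
\[
 S=\{x\in K:\rank\Sigma(x)=r\}
\]
is compact. By induction, every compact subset of $K\setminus S$ is negligible.

Some minor of $\Sigma$ of order $r+1$ is a nonzero rational function. Thus $S$ lies in the zero set of a nonzero polynomial. Inside a fixed ball, the $\delta$-neighborhood of such a zero set has volume $O(\delta)$ \cite{Wongkew1993}. In the $\delta^{-2}I$-Voronoi cover of $K$, only $O(\delta^{1-n})$ balls therefore meet $S$. Let $U$ be one of them, with $\delta$ small, and choose $a\in S\cap U$. The constants below are independent of $a$ and $\delta$.

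Let $\Pi$ project onto the positive eigenspace of $\Sigma(a)$. Define a linear map $L$ and matrices $G_0,G\succ0$ by
\[
 Lu=P(a)\,\partial_u\Sigma(a)\,P(a),\qquad
 \|u\|_{G_0}^2=\delta^{-2}\|u\|^2+\delta^{-4}\|Lu\|_F^2,\qquad
 G=G_0+\delta^{-4}\Pi,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Taylor's formula gives
\begin{equation}\label{eq:kernel-block}
 P(a)\Sigma(x)P(a)=L(x-a)+O(\|x-a\|^2).
\end{equation}
For $x\in S\cap U$, write $\Sigma(x)$ in blocks relative to $Z=\range\Sigma(a)\oplus W(a)$. The first diagonal block has a uniformly bounded inverse, and the off-diagonal blocks are $O(\delta)$. The Schur complement vanishes because $\rank\Sigma(x)=r$. Hence $P(a)\Sigma(x)P(a)=O(\delta^2)$, and \eqref{eq:kernel-block} gives $\|x-a\|_{G_0}\le C$.

Take the $G$-Voronoi cover of $K\cap U$, and mark the ellipsoids that meet $S\cap U$. Since $G\succeq G_0$, their concentric doubles lie in $\{x:\|x-a\|_{G_0}\le C+3\}$. The matrix $\delta^{-4}G_0^{-1}\Pi$ has rank at most $k$ and eigenvalues in $[0,\delta^{-2}]$. By Lemma~\ref{lem:voronoi}, at most $C\delta^{-k}$ ellipsoids are marked.

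Let $x$ lie in the double of a marked ellipsoid. Then $\Sigma(x)-\Sigma(a)=O(\delta)$ and, by \eqref{eq:kernel-block}, $P(a)\Sigma(x)P(a)=O(\delta^2)$. If $u_+$ and $u_-$ are the components of $u$ in the positive and negative eigenspaces of $\Sigma(a)$, Young's inequality gives
\[
\begin{aligned}
 u^\top\Sigma(x)u
 &\le C\|u_+\|^2-c\|u_-\|^2+C\delta(\|u_+\|+\|u_-\|)\|u\|+C\delta^2\|u\|^2\\
 &\le C'\bigl(\|u_+\|^2+\delta^2\|u\|^2\bigr)\le C'\delta^4\|u\|_G^2.
\end{aligned}
\]
Also $|\Theta(x)[u,u,u,u]|\le\|u\|^4\le\delta^4\|u\|_G^4$. Every marked ellipsoid thus has level $C\delta^4$. Their total weight, over all balls $U$, is at most
\[
 C\delta^{4\alpha-(n+k-1)}.
\]
This tends to zero with $\delta$, because $4\alpha>2m\ge n+k-1$. The other cells of the refined cover, intersected with $K$, are finitely many compact subsets of $K\setminus S$. They are negligible, and a further application of Lemma~\ref{lem:refine} shows that $K$ is negligible.
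\end{proof}

\begin{proposition}[Uniform bound for polynomials]\label{prop:polynomial}
For every $D\ge4$ and $\alpha>m/2$, there is $C$ such that $\nu(f,\B,\epsilon)\le C\epsilon^{-\alpha}$ for all $0<\epsilon\le1$ and $f\in\Fcal(\epsilon)$.
\end{proposition}

\begin{proof}
Let $\beta(\epsilon)=\epsilon^\alpha\max_{f\in\Fcal(\epsilon)}\nu(f,\B,\epsilon)$. By \eqref{eq:constant}, the maximum exists and $\beta$ is bounded on every interval $[\epsilon_0,1]$ with $\epsilon_0>0$. Suppose that $\beta$ is unbounded. Choose $\epsilon_j\in[1/j,1]$ with $\beta(\epsilon_j)\ge\frac12\sup_{[1/j,1]}\beta$. Then $\beta(\epsilon_j)\to\infty$ and $\epsilon_j\to0$. Let $f_j$ attain the maximum at $\epsilon_j$.

The class and the count are invariant under rotations, so we may pass to the limit in Lemma~\ref{lem:limit}. By Lemma~\ref{lem:negligible}, fix a regular cover of $\B$ by terminal sets and ellipsoids $E(a_i,G_i)$ of levels $\lambda_i$, with $\sum_i\lambda_i^\alpha\le1/4$.

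Let $j$ be large. By Lemma~\ref{lem:limit}(b) and \eqref{eq:constant}, the terminal sets contribute at most $C\epsilon_j^{-m/2}$ to \eqref{eq:subadd}. For each ellipsoid, set
\[
 f_{ij}(x)=\lambda_i^{-1}f_j(a_i+G_i^{-1/2}x).
\]
The first two conditions of \eqref{eq:class} hold for $f_{ij}$ by \eqref{eq:level}, Lemma~\ref{lem:limit}(b) and $\nabla^4f_j\to\Theta$. The third holds with tolerance $\epsilon_j/\lambda_i$ because $G_i^{-1}\preceq I$. Thus $f_{ij}\in\Fcal(\epsilon_j/\lambda_i)$, where $\epsilon_j\le\epsilon_j/\lambda_i\le1$. Now \eqref{eq:subadd} and \eqref{eq:scaling} give
\[
 \beta(\epsilon_j)\le C\epsilon_j^{\alpha-m/2}+\sum_i\lambda_i^\alpha\,\beta(\epsilon_j/\lambda_i)
 \le C+\tfrac12\beta(\epsilon_j).
\]
This contradicts $\beta(\epsilon_j)\to\infty$.
\end{proof}

\begin{theorem}[Smooth objectives]\label{thm:smooth}
Suppose that $f$ is $C^\infty$ and $n_+(\nabla^2f)\le k$ on a neighborhood of $X$. For every $\theta>0$,
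\[
 N^\star_\epsilon(f;X)\le\nu(f,X,\epsilon)
 =O\bigl(\epsilon^{-\frac12\lfloor(n+k)/2\rfloor-\theta}\bigr).
\]
\end{theorem}

\begin{proof}
Choose $\alpha>m/2$ and $D\ge4$ with $\alpha+n/(D+1)\le m/2+\theta$. For small $r$, take a Voronoi cover of $X$ by $O(r^{-n})$ balls $a+r\B$. Let $p_a$ be the Taylor polynomial of $f$ of degree $D$ at $a$. On $a+2r\B$, we have $\|\nabla^2f-\nabla^2p_a\|_{\mathrm{op}}\le Cr^{D-1}$. For a large constant $M$, independent of $a$ and $r$, the polynomial
\[
 x\longmapsto(Mr^2)^{-1}p_a(a+rx)
\]
therefore belongs to $\Fcal(r^{D-1})$. Proposition~\ref{prop:polynomial} and \eqref{eq:scaling} give
\[
 \nu(p_a,a+r\B,Mr^{D+1})\le Cr^{-\alpha(D-1)}.
\]
Adding $Cr^{D-1}I$ to each local majorant produces majorants for $f$. It increases the tolerance in \eqref{eq:local} by at most $4Cr^{D+1}$. Summation gives $\nu(f,X,C'r^{D+1})\le Cr^{-n-\alpha(D-1)}$. Set $\epsilon=C'r^{D+1}$ and apply Proposition~\ref{prop:patch}.
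\end{proof}

\begin{example}
For $f(x,y)=x^3-3xy^2$ on the unit disk, $d^\star(f;X)=2$ \cite[Example 5.4]{Pirani2026}, which gives the bound $O(\epsilon^{-1})$. Theorem~\ref{thm:smooth} gives $O(\epsilon^{-1/2-\theta})$. The same estimate holds for every smooth function on the plane whose Hessian is nowhere positive definite.
\end{example}

\section{Consequences for global DC optimization}

The adaptive method of \cite[Algorithm 3]{PiraniUlus}, analyzed in \cite[Section 7]{Pirani2026}, starts with one cut of $g$. It globally minimizes the current model of $g$ minus $h$. It stops if the model error at the minimizer is at most $\epsilon$, and otherwise adds a cut there. On termination the minimizer is $\epsilon$-optimal.

\begin{corollary}[Number of global subproblems]\label{cor:adaptive}
For each $\epsilon>0$, there is a representation $f=\bar g-\bar h$ in which $\bar g$ is a finite maximum of convex quadratics and $\bar h$ is convex on $X$, with the following property. If each cut is the tangent plane of an active quadratic, the adaptive method solves at most $\nu(f,X,\epsilon)$ subproblems. In particular, the bounds of Theorems~\ref{thm:C31} and~\ref{thm:smooth} apply to this number under their respective hypotheses.
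\end{corollary}

\begin{proof}
Use $\bar g=\max_ig_i$ from Proposition~\ref{prop:patch}. If $g_i$ is active at $x\in X$, then \eqref{eq:inactive} shows that $U_i$ contains a neighborhood of $x$ in $X$. Hence $\bar h=\max_i(g_i-f)$ is locally a maximum of convex functions, and so is convex on $X$.

Suppose that $g_i$ supplied a cut at $x$ and is active at a later iterate $x'$. Both points lie in $U_i$, so the model error at $x'$ is at most $\frac12\|x'-x\|_{B_i}^2\le\epsilon/2$. The method then stops. Thus each index supplies at most one cut. The number of subproblems equals the number of cuts, including the initial one.
\end{proof}

\begin{remark}[Maximization]
If cuts $\ell_i$ approximate $g$ within $\epsilon$, then $\max_Xf$ is within $\epsilon$ of $\max_i\max_X(\ell_i-h)$. Maximizing $f$ thus reduces to $N^\star_\epsilon(f;X)$ convex programs. Our bounds are a nonquadratic counterpart of the count in \cite{Vavasis1992}.
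\end{remark}

\section{Sharpness over all decompositions}

Call a convex set $U$ an \emph{$\epsilon$-cell} of $f$ if
\begin{equation}\label{eq:cell}
 f(x+d)+f(x-d)-2f(x)\le2\epsilon\qquad\text{whenever }x\pm d\in U.
\end{equation}

\begin{lemma}\label{lem:cells}
Let $f=g-h$ with $g,h$ convex on $X$, not necessarily smooth. If affine functions $\ell_1,\ldots,\ell_N$ satisfy $g-\epsilon\le\max_i\ell_i\le g$ on $X$, then $X$ is covered by $N$ compact $\epsilon$-cells of $f$.
\end{lemma}

\begin{proof}
On the convex set $\{x\in X:\ell_i(x)=\max_j\ell_j(x)\}$, the objective is the concave function $\ell_i-h$ plus a function with values in $[0,\epsilon]$.
\end{proof}

Let $q=\lfloor(n-k)/2\rfloor$, so that $m=k+q$. Write points of $\R^{k+2q}=\R\times\R^q\times\R^q\times\R^{k-1}$ as $x=(s,y,z,v)$, and directions as $d=(\sigma,\eta,\zeta,\omega)$. Define
\begin{equation}\label{eq:F}
 F(x)=\|v\|^2-\|y\|^2+\frac{(s+\langle y,z\rangle)^2}{1+\|z\|^2},
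\end{equation}
and set
\[
 u(x)=\frac{s+\langle y,z\rangle}{1+\|z\|^2},\qquad
 S_x(d)=\sigma+\langle y,\zeta\rangle+\langle z,\eta\rangle-2u(x)\langle z,\zeta\rangle.
\]
Expansion gives, for every $t\in\R$,
\begin{gather}
 F(x)=\|v\|^2+2ts-t^2-\|y-tz\|^2+(1+\|z\|^2)(u(x)-t)^2,\label{eq:envelope}\\
 (1+\|z+\zeta\|^2)\bigl(u(x+d)-u(x)\bigr)=S_x(d)+\langle\zeta,\eta-u(x)\zeta\rangle.\label{eq:increment}
\end{gather}
Apply \eqref{eq:envelope} at $x$ and $x\pm d$, with $t=u(x)$. By \eqref{eq:increment},
\begin{equation}\label{eq:difference}
\begin{aligned}
 F(x+d)+F(x-d)-2F(x)
 ={}&2\|\omega\|^2-2\|\eta-u(x)\zeta\|^2\\
 &+\sum_\pm\frac{\bigl(\pm S_x(d)+\langle\zeta,\eta-u(x)\zeta\rangle\bigr)^2}{1+\|z\pm\zeta\|^2}.
\end{aligned}
\end{equation}
In particular,
\[
 \tfrac12d^\top\nabla^2F(x)d=\|\omega\|^2+\frac{S_x(d)^2}{1+\|z\|^2}-\|\eta-u(x)\zeta\|^2.
\]
At every point, the Hessian has exactly $k$ positive, $q$ negative and $q$ zero eigenvalues. The kernel turns as the point moves in a negative direction. The next proof shows that a cell cannot be long both in a negative direction and in the matching kernel direction.

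\begin{lemma}[Volume of a cell]\label{lem:volume}
There are $r,C>0$ such that every compact $\epsilon$-cell $U\subset r\B\subset\R^{k+2q}$ of $F$ has volume at most $C\epsilon^{(k+q)/2}$.
\end{lemma}

\begin{proof}
Take $r\le1/4$. The denominators in \eqref{eq:difference} are then at most two, so \eqref{eq:cell} implies
\begin{equation}\label{eq:constraint}
 \max\{\|\omega\|,|S_x(d)|\}\le2\sqrt\epsilon+2\|\eta-u(x)\zeta\|
 \qquad(x\pm d\in U).
\end{equation}
We may assume that $U$ has interior. John's theorem \cite{John1948} supplies a point $x_0$ and an ellipsoid $\Ecal$ centered at zero with
\[
 x_0+3\Ecal\subset U\subset x_0+3n\Ecal.
\]
Put $S=S_{x_0}$ and $\hat\eta=\eta-u(x_0)\zeta$. The change of coordinates $d\mapsto(S(d),\hat\eta,\zeta,\omega)$ has determinant one. Define two ellipsoids in $\R^q$ by
\[
 \Ecal_0=\{\zeta:d\in\Ecal,\ \hat\eta=0\},\qquad
 \Ecal_1=\{\hat\eta:d\in\Ecal\}.
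\]
On the section $\Ecal\cap\{\hat\eta=0\}$, estimate \eqref{eq:constraint} at $x_0$ bounds $|S|$ and $\|\omega\|$ by $2\sqrt\epsilon$. This central section has the largest volume among its parallel sections. Hence
\begin{equation}\label{eq:product}
 \vol U\le C\epsilon^{k/2}\vol\Ecal_0\,\vol\Ecal_1.
\end{equation}
If $q=0$, the last two factors are absent and the proof is complete.

We claim that, for every unit vector $e\in\R^q$ and $\rho,\tau>0$,
\begin{equation}\label{eq:radial}
 \rho e\in\Ecal_0,\quad\tau e\in\Ecal_1
 \quad\Longrightarrow\quad\rho\tau\le8\sqrt\epsilon.
\end{equation}
Since $\rho\le r$, we may assume $\tau\ge\sqrt\epsilon$. Choose $d_0,d_1\in\Ecal$ whose components satisfy $\hat\eta_0=0$, $\zeta_0=\rho e$ and $\hat\eta_1=\tau e$. By \eqref{eq:constraint} at $x_0$,
\[
 |S(d_0)|\le2\sqrt\epsilon,\qquad S(d_1)=b\tau\quad\text{with }|b|\le4.
\]
We apply \eqref{eq:constraint} again, now with
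\[
 x=x_0+d_1,\qquad d=d_0+b\rho\,d_1.
\]
This is allowed because $|b\rho|\le1$, so $x\pm d\in x_0+3\Ecal$. The implied constants in the rest of the claim are absolute. The components of $d$ satisfy $\zeta=\rho(e+O(r))$ and $\hat\eta=b\rho\tau e$. By \eqref{eq:increment}, the number $t=u(x)-u(x_0)$ equals $\tau(b+O(r))$. Therefore
\[
 \eta-u(x)\zeta=\hat\eta-t\zeta=O(r\rho\tau).
\]
With $z$ denoting the corresponding component of $x$, the definition of $S_x$ gives
\[
\begin{aligned}
 S_x(d)&=S(d)+\langle\hat\eta_1,\zeta\rangle+\langle\zeta_1,\hat\eta\rangle-2t\langle z,\zeta\rangle\\
 &=S(d_0)+(1+b^2)\rho\tau+O(r\rho\tau).
\end{aligned}
\]
Thus \eqref{eq:constraint} yields $(1+b^2-O(r))\rho\tau\le4\sqrt\epsilon$. A sufficiently small $r$ proves \eqref{eq:radial}.

Write $\Ecal_i=E(0,G_i)$ for $i=0,1$. Then \eqref{eq:radial} says that $\|e\|_{G_0}\|e\|_{G_1}\ge(8\sqrt\epsilon)^{-1}$ for every unit vector $e$. Choose a basis of unit vectors $e_1,\ldots,e_q$ that is orthogonal for both forms. Its determinant has modulus at most one by Hadamard's inequality. Hence
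\[
 \det G_0\det G_1\ge\prod_{j=1}^q\|e_j\|_{G_0}^2\|e_j\|_{G_1}^2\ge(64\epsilon)^{-q}.
\]
It follows that $\vol\Ecal_0\,\vol\Ecal_1\le C\epsilon^{q/2}$. Substitution in \eqref{eq:product} completes the proof.
\end{proof}

\begin{theorem}[Sharp lower bound]\label{thm:lower}
For every $X$ and $1\le k\le n$, there is a rational function $f$, smooth on $\R^n$, with $n_+(\nabla^2f)=k$ everywhere and
\[
 N^\star_\epsilon(f;X)\ge c\,\epsilon^{-\frac12\lfloor(n+k)/2\rfloor}\qquad(\epsilon>0).
\]
The bound also holds for nonsmooth decompositions and arbitrary affine minorants. If $n+k$ is even, then $N^\star_\epsilon(f;X)=\Theta(\epsilon^{-(n+k)/4})$ as $\epsilon\downarrow0$.
\end{theorem}

\begin{proof}
Translate so that zero is interior to $X$. Let $f=F$, with one unused variable if $n-k$ is odd. Decrease $r$ in Lemma~\ref{lem:volume} so that the ball $r\B$ of $\R^{k+2q}$ lies in $X$. Intersect the $N$ cells of Lemma~\ref{lem:cells} with this ball. Comparing $(k+2q)$-dimensional volumes gives $NC\epsilon^{m/2}\ge\vol(r\B)$. The last assertion follows from Theorem~\ref{thm:C31}.
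\end{proof}

Theorems~\ref{thm:smooth} and~\ref{thm:lower} together prove \eqref{eq:headline}.

\begin{remark}
The proof applies to any cover of $X$ by convex sets on each of which $f$ is uniformly approximated by a concave function. It does not bound the length of an adaptive run from below, since such a run needs accuracy only where the model attains its minimum.
\end{remark}

\section{Objectives of limited smoothness}

For noninteger $s$, let $C^s$ denote the usual H\"older class. Many small copies of Example~\ref{ex:shell} show that the inertia condition is useful only together with higher smoothness.

\begin{proposition}\label{prop:rough}
Let $s>2$ be noninteger and let $\theta>0$. There is a function $f$, locally $C^s$ on $\R^n$, with $n_+(\nabla^2f)\le1$ everywhere and $N^\star_\epsilon(f;X)\ge c\,\epsilon^{-n/s+\theta}$ for all small $\epsilon$.
\end{proposition}

\begin{proof}
Assume that zero is interior to $X$. Fix an integer $M>s/2$ and let $f_0(x)=-\|x\|^{2M}$. On the shell $\rho<\|x\|<2\rho$,
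\[
 -\Lambda\mu I\preceq\nabla^2f_0\preceq-\mu I,\qquad\mu=\rho^{2M-2},
\]
where $\Lambda$ depends only on $M$. Choose $\chi\in C_c^\infty((1/2,1))$ with $|\chi'|\le1/2$ and with $\chi''\ge\Lambda+1$ on an interval $J$ of positive length.

For each sufficiently small dyadic $\rho$, define $\delta$ by $\delta^{s-2}=\mu$, so that $\delta=o(\rho)$. Place at least $c(\rho/\delta)^n$ disjoint balls $a+\delta\B$ in the shell. Obtain $f$ from $f_0$ by adding $\delta^s\chi(\|x-a\|/\delta)$ on each ball. These terms have disjoint supports and uniformly bounded $C^s$ norms. Their derivatives of order at most $\lfloor s\rfloor$ tend to zero with $\rho$. Hence $f$ is locally $C^s$.

Each added term has tangential Hessian eigenvalues at most $\mu$. Thus $\nabla^2f$ is nonpositive on a hyperplane at every point. Along every ray from $a$, the second derivative of $f$ is at least $\mu$ at distances in $\delta J$. The ray therefore carries a second difference of at least $\delta^s|J|^2/4$. If $\epsilon<\delta^s|J|^2/8$, every $\epsilon$-cell containing $a$ lies in $a+\delta\B$. Lemma~\ref{lem:cells} gives
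\[
 N^\star_\epsilon(f;X)\ge c(\rho/\delta)^n=c\,\delta^{-n+n(s-2)/(2M-2)}.
\]
Consecutive values of $\delta$ have a fixed ratio, so we can choose the shell with $\delta^s$ comparable to $\epsilon$. Taking $M$ large proves the claim.
\end{proof}

\begin{remark}
Letting $s\downarrow2$ shows that no exponent below $n/2$ holds for all $C^2$ objectives with $k=1$. The bound of Theorem~\ref{thm:C31} fails for $k=1$ in $C^s$ whenever $2<s<4n/(n+1)$. Hence no smoothness order below four suffices for that theorem in all dimensions.
\end{remark}

\end{document}
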